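# WORST-CASE RATES OF SUPIPM COVARIATE BALANCING FOR CONTINUOUS TREATMENTS AS A FUNCTION OF DISCRIMINATOR DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariate balancing with the supremum of integral probability metrics (CBSupIPM) estimates the average dose–response function (ADRF) with weights trained against a single ReLU neuron. For a response surface that is $\alpha$-Hölder in $d$ covariates, its known uniform rate is $n^{-(2/5)\min\{1,2\alpha/(d+3)\}}$ up to logarithms. We determine how far other parametric discriminators can improve this exponent, in the worst case over regular distributions and correctly specified score models of limited complexity. No bounded Lipschitz network of fixed size with standard activations improves it, at any polynomial bandwidth. For $\alpha<(d+3)/2$, the exact minimizer over a two-element model can reject the true score and incur this error, even in a randomized trial. Depth does improve the rate. For ReLU discriminators of growing width and subpolynomial size, we find the exponent as a function of depth. Bounded networks of width three and logarithmic depth attain $n^{-2/5}$, up to logarithms, whenever $\alpha\ge d/2$. In the same worst-case sense, no bounded class of subpolynomial pseudo-dimension that contains a fixed nonconstant function lowers this threshold. The bounds also apply to the maximum ADRF value.

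## 1 INTRODUCTION

When doses are not randomized, units that receive different doses may also differ in their covariates. Balancing methods reweight the sample until a chosen family of discriminators can no longer detect these differences (Kong et al., 2023; Huling et al., 2024). Any difference that the family misses can bias the estimate.

In this paper, we study the CBSupIPM method of Anonymous (2026). It parameterizes the weights by a score and minimizes the largest imbalance over doses and single-neuron discriminators. Its guarantee reaches the regression rate $n^{-2/5}$ only when the response surface has $(d+3)/2$ derivatives in the covariates. We ask whether this requirement is real and whether a larger discriminator removes it.

Our contributions are as follows. First, for ReLU discriminators of width $H$ and depth $L$, we bound from both sides the bias that a given imbalance can hide. The governing quantity is the number of linear pieces along a line, roughly $H^L$. Second, we show that exact minimizers of the empirical objective incur this bias. One example uses a correctly specified two-element score model. Another, for Lipschitz discriminators, uses a full class of bounded score networks that approximates the true score at the regression rate, up to subpolynomial factors. Finally, we prove a matching upper bound. For the four network classes in Table 1, the best worst-case rate is $n^{-(2/5)\min\{1,2\alpha/D\}+o(1)}$. Corollary 4.4 covers intermediate depths.

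Table 1: The effective dimension $D$, in the worst case over the distributions and score models of Corollary 4.4

| ReLU discriminator | Bounded and Lipschitz | Bounded only |
|---|---|---|
| Fixed depth and fixed width $H\ge3$ | $d+3$ | $d+1$ |
| Width 3, depth $\lceil\log_3 n\rceil$ | $d+2$ | $d$ |

## 2 PRELIMINARIES

### 2.1 NOTATION AND ASSUMPTIONS

The data $(X_i,T_i,Y_i)_{i\le n}$ are i.i.d., with $X\in\mathcal X=[0,1]^d$ and $T\in[0,1]$. Our $d$ is called $d_X$ in Anonymous (2026). Let $\pi(t\mid x)$ be the conditional treatment density and $f^*(x,t)=\mathbb E[Y\mid X=x,T=t]$. Under unconfoundedness the ADRF is $\mu(t)=\int f^*(x,t)\,P_X(dx)$.

We write $Pg=\int g\,dP$. Integrals of functions of $x$ with no stated measure are Lebesgue integrals over $\mathcal X$. For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, the ball $\mathcal H^\alpha$ consists of functions on $\mathbb R^d$ whose derivatives up to order $r$ are bounded by 1 and whose $r$th derivatives are $(\alpha-r)$-Hölder with constant 1.

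**Assumption 2.1** (Regularity). For every $t$, $f^*(\cdot,t)\in\mathcal H^\alpha$. Also $|Y|\le C_0$. For $x$ in the support of $P_X$, $\pi\ge1/C_0$, and $f^*$, $\pi$ and their first two derivatives in $t$ are bounded by $C_0$.

The distribution may change with $n$, while $C_0$ is fixed and sufficiently large. Constants $c,C$ do not depend on $n$ or on network sizes. We assume the usual measurability of suprema and selections.

### 2.2 WEIGHTED NADARAYA–WATSON ADRF ESTIMATOR

Let $K$ be a symmetric Lipschitz density supported on $[-1,1]$, and let $K_h(u)=K(u/h)/h$. For fixed $\gamma\in(0,1)$, put
$$h=n^{-\gamma},\qquad N=nh,\qquad \delta_n=h^2+N^{-1/2}\ge n^{-2/5}.$$
Suprema over $t$ range over $[\epsilon_n,1-\epsilon_n]$, where $h\le\epsilon_n\le1/4$. For a score $s$ and a discriminator class $\mathcal F$, define
$$A_i^s(t)=\frac{K_h(T_i-t)e^{s(X_i,t)}}{\sum_jK_h(T_j-t)e^{s(X_j,t)}},\qquad \widehat\mu^s(t)=\sum_iA_i^s(t)Y_i,$$
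$$\widehat R(s)=\sup_t\sup_{g\in\mathcal F}\Big|\sum_iA_i^s(t)g(X_i)-\frac1n\sum_ig(X_i)\Big|.$$
CBSupIPM selects a minimizer $\widehat s$ of $\widehat R$ over a sieve $\mathcal S_n$, without using outcomes. We call $s^*$ a *true score* if $e^{s^*(x,t)}\pi(t\mid x)$ is constant in $x$ on the support of $P_X$. All true scores give the same weights.

**Assumption 2.2** (Sieve). The scores in $\mathcal S_n$ are bounded by $C_0$ and are $n^{C_0}$-Lipschitz in $t$. The sieve has a sup-norm $1/n$-net of size at most $e^{p_n}$, with $p_n\le N$. One of its elements is within $a_n$ of a true score, uniformly on the support.

The errors for the curve and for its maximum are
$$\mathcal E(s)=\sup_t|\widehat\mu^s(t)-\mu(t)|,\qquad \mathcal E_{\max}(s)=\Big|\sup_t\widehat\mu^s(t)-\sup_t\mu(t)\Big|\le\mathcal E(s).$$

### 2.3 REVIEW OF RELATED BOUNDS

Let $\mathrm{IPM}_{\mathcal F}(P,Q)=\sup_{g\in\mathcal F}|Pg-Qg|$. Park et al. (2025, Theorem 2) bound the Hölder IPM by the single-neuron IPM raised to the power $2\alpha/(d+3)$, for $\alpha<(d+3)/2$. This exponent reflects approximation rates for shallow networks (Bach, 2017; Yang & Zhou, 2024). Theorem 4.1 of Anonymous (2026) applies the same power to $\delta_n$ plus the sieve approximation error.

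Bobkov & Götze (2024) obtain the exponent $2/(d+2)$ for $\alpha=1$ using all Lipschitz ridge functions. The threshold $d/2$ is familiar from Fourier representations (Barron, 1993). Domingo-Enrich (2022) separates three-layer from two-layer discriminators on particular pairs of distributions. We consider the worst pair, and the behavior of the resulting estimator.

Random choices within grid cells and Fourier averaging over rotations and dilations come from discrepancy theory (Beck & Chen, 1987). Sawtooth networks and the counting of linear pieces follow Telgarsky (2016).

## 3 BIAS CONTROL BY PARAMETRIC DISCRIMINATORS

### 3.1 The bias hidden by a small IPM

Define
$$\Omega(\mathcal F,\delta)=\sup\{\mathrm{IPM}_{\mathcal H^\alpha}(P,Q):\mathrm{IPM}_{\mathcal F}(P,Q)\le\delta\},$$
where $P,Q$ are probability measures on $\mathcal X$. Suppose the discriminators are bounded by 1. Replacing $Q$ by a mixture of $P$ and $Q$ shows that
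$$\Omega(\mathcal F,A\delta)\le A\,\Omega(\mathcal F,\delta)\quad(A\ge1),\qquad \Omega(\mathcal F,\delta)\ge c\delta\quad(\delta\le1).\tag{1}$$

### 3.2 Discriminator classes

**Definition 3.1.** Let $k\in\{0,1\}$, $M\in[1,\infty]$ and $V\ge1$. A class $\mathcal F$ has *type* $(k,M,V)$ if the following hold.

1. Its members are bounded by 1. For every probability measure $Q$ and $\varepsilon\in(0,1]$, it has an $\varepsilon$-net in $L_1(Q)$ of size at most $(e/\varepsilon)^V$.
2. If $k=0$, every section $u\mapsto g(u,x_2,\dots,x_d)$ has total variation at most $M$.
3. If $k=1$, every $g$ is 1-Lipschitz, and the derivative of every such section has a version bounded by 1 with total variation at most $M$.

Let $\mathcal N_0(H,L)$ contain the functions bounded by 1 on $\mathcal X$ that are computed by ReLU networks with $L$ hidden layers of width $H$ and arbitrary real parameters. Let $\mathcal N_1(H,L)$ contain its 1-Lipschitz members.

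**Proposition 3.1.** *(a) The class $\mathcal N_k(H,L)$ has type $(k,2(H+1)^L,C(HL)^3)$.*

*(b) Consider a family given by one finite formula in $x$ and finitely many parameters, built from arithmetic, roots, $\exp$, $\log$ and $\max$. If its members are bounded by 1 and 1-Lipschitz, it has type $(1,M,V)$ for some finite $M,V$.*

Part (b) covers fixed architectures with ReLU, sigmoid or softmax units. After rescaling, it also covers the class of Anonymous (2026), which composes one neuron with the Lipschitz map $x\mapsto x\|x\|_\infty/\|x\|_2$. Multiplying a class by a constant does not change $\widehat s$.

### 3.3 Lower and upper bounds

For $0<\delta\le1$, let $\lambda_\delta\ge1$ solve $\rho(\lambda)=\delta$, where
$$\rho(\lambda)=\lambda^{-k-d/2}\min\{1,M/\lambda\}^{1/2}.$$
The proofs show that $\rho(\lambda)$ is roughly the IPM of the least visible pattern at spatial scale $1/\lambda$. Such a pattern causes bias of order $\lambda^{-\alpha}$, so we set
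$$\Psi_k(\delta,M)=\lambda_\delta^{-\alpha}=\max\Big\{\delta^{\frac{2\alpha}{d+2k}},\ (\delta/\sqrt M)^{\frac{2\alpha}{d+2k+1}}\Big\}.$$

**Theorem 3.2.** *Every class of type $(k,M,V)$ satisfies*
$$\Omega(\mathcal F,\delta)\ge c\,\{V\log(e/\delta)\}^{-d/2}\,\Psi_k(\delta,M).$$

**Theorem 3.3.** *For $H\ge3$ and $L\ge1$,*
$$\Omega(\mathcal N_k(H,L),\delta)\le C\log(e/\delta)\max\{\delta,\Psi_k(\delta,H^L)\}.$$

The constants depend only on $d$ and $\alpha$. Appendix A proves these results. The upper bound uses only a subfamily of sawtooth ridge functions with $d+1$ free parameters.

## 4 UNIFORM RATES OF THE CBSUPIPM ESTIMATOR

**Assumption 4.1** (Discriminators). The class $\mathcal F_n$ has type $(k,M_n,V_n)$ with $V_n=n^{o(1)}$. It contains a fixed function $g_0$ that is not Lebesgue-almost everywhere constant.

Write $\ell=V_n\log n$ and $\Psi_n=\Psi_k(\delta_n,M_n)$. Appendix B contains the proofs for this section.

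**Theorem 4.1** (Upper bound). *Under Assumptions 2.1, 2.2 and 4.1, if $\bar\delta_n=h^2+\sqrt{\ell/N}+a_n\le1$, then*
$$\mathcal E(\widehat s)=O_P\Big\{\Omega(\mathcal F_n,\bar\delta_n)+\sqrt{hp_n/n}\Big\}.$$

This bound has the form of the one in Anonymous (2026), with a general discriminator class. A lower bound on $\Omega$ does not by itself show that it is sharp, because a minimizer might avoid the poorly detected patterns. The next two theorems show that it need not.

**Theorem 4.2** (Correctly specified score models). *Suppose Assumption 4.1 holds and $\Psi_n\ge n^\eta\delta_n$ for some $\eta>0$ and all large $n$. There are distributions satisfying Assumption 2.1, with a fixed infinitely differentiable true score $s^*$, and sieves $\{s^*,s_n\}$ satisfying Assumption 2.2, such that*
$$\liminf_n\mathbb P\big\{\widehat R(s_n)<\widehat R(s^*),\ \ \mathcal E_{\max}(s_n)\ge\ell^{-C}\Psi_n\big\}\ge\tfrac12.$$
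*If $\gamma\ge1/5$, one can take $T$ independent of $X$, $s^*=0$, and $s_n$ a ReLU network with two hidden layers of width at most $\ell^C\lambda_{\delta_n}$.*

**Theorem 4.3** (Full classes of bounded scores). *Suppose the conditions of Theorem 4.2 hold with $k=1$, and fix $B\ge1$. There are distributions satisfying Assumption 2.1, with $C_0$ depending on $B$, and scores $s_n,s_n'$ bounded by $B$, with the following properties.*

1. *Both scores are ReLU networks of bounded depth, width $O(\delta_n^{-1/2}+\ell^C\lambda_{\delta_n})$ and parameters bounded by $n^C$.*
2. *The score $s_n'$ is within $O(\ell\delta_n)$ of an infinitely differentiable true score on the support.*
3. *With probability tending to one, $s_n$ minimizes $\widehat R$ over all scores bounded by $B$, and $\mathcal E_{\max}(s_n)\ge\ell^{-C}\Psi_n$.*

**Remark.** For the class of Anonymous (2026) and $\alpha<(d+3)/2$, both lower bounds equal $\{h^2+(nh)^{-1/2}\}^{2\alpha/(d+3)}$ up to logarithms. Thus the power is needed on both the bias term and the variance term. When $\gamma=1/5$ and $d\ge2$, the networks in Theorem 4.3 have width $O(n^{1/5})$, the order prescribed there for score smoothness $2(d+1)$. Theorem 4.3 relies on the supremum over doses: one dose fixes the value of the objective and leaves slack at the others.

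**Corollary 4.4** (The exponent as a function of depth). *For $\theta\in[0,1]$, let*
$$\kappa=\min\Big\{\frac25,\ \frac{4\alpha}{5(d+2k)},\ \frac{(4+5\theta)\alpha}{5(d+2k+1)}\Big\}.$$

*(a) Let $\mathcal F_n=\mathcal N_k(H_n,L_n)$ with $H_n\ge3$, $H_nL_n=n^{o(1)}$ and $\min\{H_n^{L_n},n\}=n^{\theta+o(1)}$. Under Assumptions 2.1 and 2.2, with $\gamma=1/5$, $a_n\le n^{-2/5+o(1)}$ and $p_n\le n^{2/5+o(1)}$,*
$$\mathcal E(\widehat s)=O_P(n^{-\kappa+o(1)}).$$

*(b) Let $\mathcal F_n$ be any classes satisfying Assumption 4.1 with $\min\{M_n,n\}=n^{\theta+o(1)}$. For every $\gamma\in(0,1)$, there are distributions and sieves satisfying Assumptions 2.1 and 2.2, with $a_n=0$ and $|\mathcal S_n|\le2$, for which*
$$\mathcal E_{\max}(\widehat s)\ge n^{-\kappa-o(1)}$$
*with probability bounded away from zero.*

By Proposition 3.1, the two parts match for networks of fixed size, whenever $H_n\to\infty$, and whenever $H_n^{L_n}\ge n$. This gives Table 1. Its entries lose only logarithmic factors if $a_nn^{2/5}$ and $p_nn^{-2/5}$ are at most polylogarithmic.

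At width $\log n$, any depth $o(\log n/\log\log n)$ leaves the exponent unchanged. The gain from depth is complete at $\theta=4/\{5(d+2k)\}$. Taking $k=0$ and $M_n=\infty$ in part (b) shows that no class satisfying Assumption 4.1 improves on $D=d$.

## 5 DISCUSSION

**Contribution.** For fixed-size Lipschitz discriminators, the smoothness requirement $(d+3)/2$ is necessary for a guarantee that holds across score models. Bounded discriminators of logarithmic depth reduce it to $d/2$. With five covariates, as in the baseline simulations of Anonymous (2026), the requirement falls from 4 to 2.5.

**Limitation.** The lower bounds concern CBSupIPM and are not minimax bounds over all estimators. In particular, they do not restrict higher-order methods (Bonvini & Kennedy, 2022). Theorem 4.2 chooses the sieve. Theorem 4.3 concerns one of possibly many minimizers, and its true score slightly exceeds the bound $B$. Exact minimization over a rich sieve with room to spare in that bound may be faster. The appendix of Anonymous (2026) was not available to us, so our assumptions are stated independently of it. We do not study the cost of optimizing over deep discriminators.

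## REFERENCES

Anonymous. Covariate balancing for estimating continuous treatment effects using supremum of integral probability metrics. Submitted to ICLR 2027, 2026.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18(19), 2017.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20(63), 2019.

J. Beck and W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

S. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.

M. Bonvini and E. Kennedy. Fast convergence rates for dose-response estimation. arXiv:2207.11825, 2022.

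C. Domingo-Enrich. Depth and feature learning are provably beneficial for neural network discriminators. *COLT*, 2022.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69(2), 1995.

J. Huling, N. Greifer, and G. Chen. Independence weights for causal inference with continuous treatments. *JASA*, 119(546), 2024.

I. Kong, Y. Park, J. Jung, K. Lee, and Y. Kim. Covariate balancing using the integral probability metric for causal inference. *ICML*, 2023.

Y. Park, K. Kim, I. Kong, and Y. Kim. ReLU integral probability metric and its applications. arXiv:2504.18897, 2025.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9(4), 1996.

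Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 2024.

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 3.1

A $[0,1]$-valued class of pseudo-dimension $v$ has $L_1(Q)$ packing numbers at most $e(v+1)(2e/\varepsilon)^v$ (Haussler, 1995). So we may take $V=Cv$.

(a) ReLU networks with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019), and here $W\le CH^2L$. Along a line, each layer splits each linear piece into at most $H+1$ pieces. Each piece contributes at most 2 to the relevant variation.

(b) The family is definable in the real exponential field, which is o-minimal (Wilkie, 1996). So is the family of upper right derivatives $g'$ in the first coordinate. In an o-minimal structure, a definable family of sets has finite VC dimension and a uniformly bounded number of connected components (van den Dries, 1998, Chapters 3 and 5). Hence $V<\infty$, and the sets $\{u:g'(u,z)>y\}$ have at most $m$ components for some fixed $m$. Their indicators have variation at most $2m$. Integrating over $y\in[-1,1]$ bounds the variation of $g'(\cdot,z)$ by $4m$. ∎

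### A.2 A set that the discriminators cannot detect

Write $g^\circ=g-\int g$.

**Lemma A.1.** *Let $\mathcal F$ have type $(k,M,V)$, let $\lambda\ge1$ and $J\ge2$ be integers, and put $\Lambda=V\log(e\lambda)$. There is a set $S\subset\mathcal X$ of volume $1/J$ such that:*

1. *$\Delta:=\sup_{g\in\mathcal F}|\int(1_S-1/J)g|\le C\Lambda^{d/2}\rho(\lambda)$.*
2. *$\sup_{g\in\mathcal F}|\int(1_S-1/J)(g^\circ)^2|\le C\Lambda^{d/2}\lambda^{-d/2}$.*
3. *Some nonnegative $f_S\in\mathcal H^\alpha$ vanishes off $S$ and has $\int f_S\ge cJ^{-1}(J\lambda)^{-\alpha}$.*
4. *For any $\varepsilon\in(0,1)$, $1_S$ agrees off a set of volume $\varepsilon$ with a $[0,1]$-valued ReLU network. It has two hidden layers, width at most $CJ\lambda$, and parameters polynomial in $J\lambda/\varepsilon$.*

*Proof.* Partition $\mathcal X$ into cubes $Q_{\mathbf j}$ of side $1/\lambda$, indexed by $\mathbf j\in\{1,\dots,\lambda\}^d$. Ignore boundaries. For $x\in Q_{\mathbf j}$, define
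$$\operatorname{lab}(x_1)=\lfloor2J\lambda|x_1-\bar x_1|\rfloor\in\{0,\dots,J-1\},$$
where $\bar x$ is the center of $Q_{\mathbf j}$. Draw independent uniform variables $U_{i,j}\in\{0,\dots,J-1\}$ for $i\le d$ and $j\le\lambda$. Put $x\in Q_{\mathbf j}$ in $S$ when $\operatorname{lab}(x_1)\equiv\sum_iU_{i,j_i}\pmod J$.

The set $S$ consists of $2\lambda^d$ boxes, each with first side $1/(2J\lambda)$ and other sides $1/\lambda$. Placing a rescaled smooth bump of height $c(J\lambda)^{-\alpha}$ in each box gives part 3.

The integer $\operatorname{lab}(x_1)-\sum_iU_{i,j_i}$ is a sum of univariate step functions with $O(J\lambda)$ jumps. One layer of steep ramps computes it off a small set. A second layer interpolates the indicator of $J\mathbb Z$ on the integers in $[-dJ,J]$. This gives part 4.

Let $\zeta=\exp(2\pi\mathrm i/J)$. For bounded $\varphi$,
$$\int(1_S-1/J)\varphi=\frac1J\sum_{q=1}^{J-1}\sum_{\mathbf j}a_{q,\mathbf j}\prod_{i=1}^d\zeta^{qU_{i,j_i}},\qquad a_{q,\mathbf j}=\int_{Q_{\mathbf j}}\zeta^{-q\operatorname{lab}}\varphi.$$
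For each $q$, the variables $\zeta^{qU_{i,j}}$ are independent, centered and of modulus one. For such variables $\eta_j$ and $p\ge2$, Hoeffding's inequality gives $\|\sum_jb_j\eta_j\|_p\le C\sqrt p\,\|b\|_2$. Apply this to one coordinate $i$ at a time, using Minkowski's inequality in $L_{p/2}$ between steps. We obtain
$$\Big\|\int(1_S-1/J)\varphi\Big\|_p\le Cp^{d/2}\max_q\Big(\sum_{\mathbf j}|a_{q,\mathbf j}|^2\Big)^{1/2}.\tag{2}$$

Take $\varphi=g\in\mathcal F$ and fix $z=(x_2,\dots,x_d)$. On each grid interval $I$ in the first coordinate, $\zeta^{-q\operatorname{lab}}$ has integral zero and is even about the midpoint. It is therefore orthogonal to affine functions. Let $v_I$ be the variation on $I$ of the section ($k=0$) or of its derivative ($k=1$). Subtracting the midpoint value or the midpoint tangent gives
$$b_I(z):=\Big|\int_I\zeta^{-q\operatorname{lab}(u)}g(u,z)\,du\Big|\le\lambda^{-1-k}\min(v_I,2).$$
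Since $\sum_I\min(v_I,2)^2\le\min(2M,4\lambda)$, Cauchy–Schwarz in $z$ within each cube yields
$$\sum_{\mathbf j}|a_{q,\mathbf j}|^2\le\lambda^{1-d}\int\sum_Ib_I(z)^2\,dz\le4\rho(\lambda)^2.$$
For $\varphi=(g^\circ)^2\le4$, the same sum is at most $16\lambda^{-d}$.

Choose an $L_1$ net of $\mathcal F$ with radius $\lambda^{-(d+3)/2}\le\rho(\lambda)$. It has at most $e^{C\Lambda}$ elements. The functionals in parts 1 and 2 are Lipschitz in $L_1$, with constants 1 and 8. Using (2) with $p=2\Lambda$ on the net bounds the expectations of both suprema as claimed. By Markov's inequality, one realization satisfies both bounds after enlarging $C$. ∎

### A.3 Proof of Theorem 3.2

Apply Lemma A.1 with $J=2$ and $\lambda=\lceil\lambda_\delta\rceil$. Then $\rho(\lambda)\le\delta$ and $\Lambda\le CV\log(e/\delta)$. Let $P$ be uniform, and let $Q$ have density $1+a(1_S-1/2)$ with $a=c\Lambda^{-d/2}$. For small $c$, part 1 gives $\mathrm{IPM}_{\mathcal F}(P,Q)\le\delta$. Part 3 gives $Qf_S-Pf_S=\frac a2\int f_S\ge c'a\lambda_\delta^{-\alpha}$. ∎

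### A.4 Proof of Theorem 3.3

**Sawtooth discriminators.** Let $\phi_m(u)=\operatorname{dist}(u,2\mathbb Z)1_{[0,2m]}(u)$. One layer of $2m_1+1$ neurons computes $\phi_{m_1}$. A further layer of width $H$ computes $y\mapsto\operatorname{dist}(Hy,2\mathbb Z)$ on $[0,1]$, which turns $\phi_{m'}(u)$ into $\phi_{Hm'}(Hu)$. Set $m=\lfloor(H-1)/2\rfloor H^{L-1}\ge H^L/4$. Then $\mathcal N_k(H,L)$ contains
$$g_{\tau,\omega,b}(x)=(1\vee\tau)^{-k}\phi_m\{\tau(\omega^\top x-b)\},\qquad \tau>0,\ \|\omega\|_2=1,\ b\in\mathbb R.$$
Since $\phi_m$ is a sum of $m$ translated triangles, its Fourier transform satisfies
$$|\widehat\phi_m(y)|=\Big(\frac{\sin(y/2)}{y/2}\Big)^2\Big|\sum_{j=0}^{m-1}e^{-2\mathrm ijy}\Big|.$$
The first factor is bounded below on $[1,5]$. The square of the second has period $\pi$ and mean $m$. Hence
$$\int_1^5|\widehat\phi_m(y)|^2\,\frac{dy}y\ge cm.\tag{3}$$

**A Fourier bound.** Let $\nu=P-Q$, where the network IPM of $P,Q$ is at most $\delta$. The function $b\mapsto\int g_{\tau,\omega,b}\,d\nu$ is bounded by $\delta$ and vanishes outside an interval of length $2m/\tau+\sqrt d$. Plancherel's identity in $b$ gives
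$$\int_0^\infty|\widehat\phi_m(r/\tau)|^2|\widehat\nu(r\omega)|^2\,dr\le C\delta^2(1\vee\tau)^{2k}\tau(m+\tau).$$
Fix $R>0$, restrict to $r\in[R,2R]$, and integrate over $\tau\in[R/5,2R]$ against $d\tau/\tau$. For each such $r$, the ratio $r/\tau$ covers $[1,5]$, so (3) applies. Polar coordinates then give
$$\int_{R\le\|\xi\|\le2R}|\widehat\nu(\xi)|^2\,d\xi\le C\delta^2R^d(1\vee R)^{2k}(1+R/m).$$
Sum over dyadic shells. With $M=m$ in the definition of $\rho$,
$$\int_{\|\xi\|\le R}|\widehat\nu(\xi)|^2\,d\xi\le C\delta^2/\rho(R)^2\qquad(R\ge1).\tag{4}$$

**Hölder functions.** Multiply $f\in\mathcal H^\alpha$ by a fixed smooth cutoff equal to one on $\mathcal X$. The Littlewood–Paley decomposition writes the product as $\sum_{j\ge0}f_j$, where $\widehat f_j$ is supported in $\{\|\xi\|\le2^j\}$ and $\|f_j\|_\infty+\|f_j\|_2\le C2^{-j\alpha}$. The sup-norm bound, together with Cauchy–Schwarz and (4), gives
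$$\Big|\int f_j\,d\nu\Big|\le C2^{-j\alpha}\min\{1,\delta/\rho(2^j)\}.$$
For $\varepsilon\le1$ and $D>0$,
$$\sup_{R\ge1}R^{-\alpha}\min(1,\varepsilon R^{D/2})=\max(\varepsilon,\varepsilon^{2\alpha/D}).$$
Use this with $(\varepsilon,D)=(\delta,d+2k)$ and $(\delta/\sqrt m,d+2k+1)$. Every term is then at most $C\max\{\delta,\Psi_k(\delta,m)\}$. The terms with $2^j>\delta^{-1/\alpha}$ sum to at most $C\delta$, and only $O(\log(e/\delta))$ terms remain. ∎

## B PROOFS FOR SECTION 4

### B.1 Empirical process bounds

Let $\mathcal G$ be a class bounded by $b$, with second moments at most $\sigma^2$. Suppose it has an $L_1(Q)$ net of radius $b/n$ and size at most $e^p$ for every $Q$, where $p\ge1$. With $P_n$ the empirical measure, we use the standard bound
$$\mathbb E\sup_{\mathcal G}|(P_n-P)\varphi|\le C\big(\sigma\sqrt{p/n}+bp/n\big).\tag{5}$$
To verify it, let $r$ be the Rademacher complexity. The finite-class maximal inequality gives $r\le b/n+C\sqrt{p/n}\,(\mathbb E\sup P_n\varphi^2)^{1/2}$. Contraction gives $\mathbb E\sup P_n\varphi^2\le\sigma^2+8br$. Solving for $r$ and symmetrizing proves (5).

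Let $s$ be a deterministic bounded score that is $n^C$-Lipschitz in $t$. Define
$$\pi_h(t\mid x)=\int K_h(u-t)\pi(u\mid x)\,du,\qquad P_t^s(dx)\propto e^{s(x,t)}\pi_h(t\mid x)P_X(dx).$$
Discretize $t$ at a polynomially small mesh. Apply (5), with $b,\sigma^2\asymp1/h$ and $p\asymp\ell$, to the numerator and denominator of the weighted mean. Uniformly in $t$ and $g\in\mathcal F_n$,
$$\sum_iA_i^s(t)g(X_i)=P_t^sg+O_P(\sqrt{\ell/N}),\qquad P_ng=P_Xg+O_P(\sqrt{\ell/n}).\tag{6}$$
Also, $\inf_t n^{-1}\sum_iK_h(T_i-t)\ge c$ with probability tending to one.

### B.2 Proof of Theorem 4.1

Since $\pi_h=\pi+O(h^2)$, (6) gives $\widehat R(-\log\pi)=O_P(h^2+\sqrt{\ell/N})$. Changing a score by $a_n$ changes each normalized weight by a factor between $e^{-2a_n}$ and $e^{2a_n}$. Hence $\widehat R(\widehat s)=O_P(\bar\delta_n)$.

Write $A_i=A_i^{\widehat s}(t)$ and $f_t=f^*(\cdot,t)$. Then $\widehat\mu^{\widehat s}(t)-\mu(t)$ equals
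$$\sum_iA_i\{Y_i-f_{T_i}(X_i)\}+\sum_iA_i(f_{T_i}-f_t)(X_i)+\Big\{\sum_iA_if_t(X_i)-P_nf_t\Big\}+(P_n-P_X)f_t.$$

For the first term, condition on all $(X_i,T_i)$. With probability tending to one, the weights are at most $C/N$ and are $n^C$-Lipschitz in $t$. Hoeffding's inequality on a grid gives the uniform bound $O_P(\sqrt{\log n/N})$.

For the second term, the functions $K_h(u-t)e^{s(x,t)}(f_u-f_t)(x)$ have mean $O(h^2)$, by symmetry of $K$ and Assumption 2.1. They are bounded by $C$ and have second moments $O(h)$. Applying (5) over $s\in\mathcal S_n$ and $t$ gives $O_P\{h^2+\sqrt{h(p_n+\log n)/n}\}$.

The third term is at most $\Omega(\mathcal F_n,\widehat R(\widehat s))$ in absolute value. The fourth is uniformly $O_P(\sqrt{\log n/n})$. Now use (1). ∎

### B.3 Proof of Theorem 4.2

Apply Lemma A.1 with $J=\lceil\ell^4\rceil$ and $\lambda=\lceil\ell^{d+8}\lambda_{\delta_n}\rceil$. Then $n^c\le\lambda\le n^C$. Since $\rho(A\lambda')\le A^{-1/2}\rho(\lambda')$ for $A\ge1$,
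$$\Delta\le C\ell^{-4}\delta_n,\qquad \int f_S\ge\ell^{-C}\Psi_n.\tag{7}$$
Let $X$ be uniform and $Y^t=-f_S(X)+\varepsilon$, where $\varepsilon$ is an independent random sign. Thus $\mu\equiv-\int f_S$.

In each case below, $P_t^{s_n}$ has density proportional to $1-\frac121_S$. Therefore
$$\widehat\mu^{s_n}(1/2)-\mu(1/2)=\Big(1-\frac{1/2}{1-1/(2J)}\Big)\int f_S+O_P(N^{-1/2}).\tag{8}$$
The coefficient is at least $1/3$, and the remainder is negligible because $\Psi_n\ge n^\eta\delta_n$. As $\mu$ is constant, the bound on $\mathcal E_{\max}(s_n)$ holds with probability tending to one. It remains to compare the objectives.

**Case 1: $\gamma<1/5$.** Choose a smooth $u$ with $\int u=0$ and $\int g_0u\ne0$. Scale it down so that $|u|\le1/2$ and $\int g_0^\circ u/(1+u)\ne0$. Set
$$\pi(t\mid x)=1-u(x)\cos(2\pi t),\qquad s^*=-\log\pi(t\mid x).$$
On the trimmed interval, $\pi_h(t\mid x)=1-\beta_hu(x)\cos(2\pi t)$, where $\beta_h=\int K(y)\cos(2\pi hy)\,dy$ and $1-\beta_h\asymp h^2$. Extend $\pi_h$ by this formula, and take $s_n=-\log\pi_h-(\log2)1_S$.

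By (6) and (7), $\widehat R(s_n)=O(\Delta)+O_P(\sqrt{\ell/N})=o_P(h^2)$. The density of $P_{1/2}^{s^*}$ is proportional to $1-(1-\beta_h)u/(1+u)$. Testing with $g_0$ gives $\widehat R(s^*)\ge ch^2-o_P(h^2)$. So $\widehat R(s_n)<\widehat R(s^*)$ with probability tending to one.

**Case 2: $\gamma\ge1/5$.** Let $T$ be uniform and independent of $X$. Take $s^*=0$ and $s_n=-(\log2)1_S$. By Lemma A.1(4) with exceptional volume $n^{-2}$, a network of the stated size agrees with $s_n$ on the sample with probability tending to one. We show that the units in $S$ increase the largest imbalance about half the time, so that halving their weights lowers the objective.

*Step 1: linearization.* For $\xi=(t,g,\pm)$, put $\varphi_\xi(x,u)=\pm K_h(u-t)g^\circ(x)$. Define
$$Z'(\xi)=P_n(\varphi_\xi1_{S^c}),\qquad Z''(\xi)=P_n(\varphi_\xi1_S),\qquad\|Z\|=\sup_\xi Z(\xi).$$
The means of both processes are bounded by $\Delta\le C\ell^{-4}N^{-1/2}$. By (5), both norms are $O_P(\sqrt{\ell/N})$.

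For both scores, the denominator $n^{-1}\sum_iK_h(T_i-t)e^{s(X_i,t)}$ is uniformly $1+O_P(1/J)$. Moreover, $\sqrt{\ell/n}$ is polynomially smaller than $N^{-1/2}$. With $r_n=\ell^{-7/2}N^{-1/2}$, it follows that
$$\widehat R(0)=\|Z'+Z''\|+O_P(r_n),\qquad\widehat R(s_n)=\|Z'+\tfrac12Z''\|+O_P(r_n).$$
Using only $Z'$, choose $\widehat\xi=(\widehat t,\widehat g,\pm)$ with $Z'(\widehat\xi)\ge\|Z'\|-1/n$. Convexity of the norm gives
$$\widehat R(0)-\widehat R(s_n)\ge\tfrac12\big(\|Z'+Z''\|-\|Z'\|\big)-O_P(r_n)\ge\tfrac12Z''(\widehat\xi)-O_P(r_n).\tag{9}$$

*Step 2: the selected discriminator varies on $S$.* By the central limit theorem, $\sqrt N\,Z'(1/2,g_0,+)$ has a nondegenerate normal limit. Hence $\|Z'\|\ge\ell^{-1/4}N^{-1/2}$ with probability tending to one.

On the subclass where $\int(g^\circ)^2\le\ell^{-2}$, (5) bounds $Z'$ by $O_P(\ell^{-1/2}N^{-1/2})$. So $\widehat g$ lies outside this subclass with probability tending to one. The error in Lemma A.1(2) is polynomially small, and on this event
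$$J\int_S(\widehat g^\circ)^2\ge\ell^{-2}/2.\tag{10}$$

*Step 3: the contribution of $S$.* Condition on $I=\{i:X_i\in S\}$ and on $(X_i,T_i)_{i\notin I}$. This fixes $\widehat\xi$. The remaining pairs are i.i.d. uniform on $S\times[0,1]$, and $|I|=(1+o_P(1))n/J$.

Conditionally, $Z''(\widehat\xi)$ is a sum of i.i.d. terms bounded by $C/N$. With probability tending to one, its conditional mean is $O(\Delta)$ and, by (10), its conditional variance is at least
$$c\,|I|\,n^{-2}h^{-1}\ell^{-2}\ge c'\ell^{-6}/N.$$
The Berry–Esseen error is therefore $O(\ell^3/\sqrt N)$. Both $\Delta$ and $\ell^{-13/4}N^{-1/2}$ are negligible relative to the standard deviation, so
$$\mathbb P\{Z''(\widehat\xi)>\ell^{-13/4}N^{-1/2}\}\to\tfrac12.$$
Since $r_n=o(\ell^{-13/4}N^{-1/2})$, (9) completes the proof. ∎

### B.4 Proof of Theorem 4.3

**The distribution.** The function $g_0$ is continuous and nonconstant. We can therefore choose disjoint closed cubes $Q_\pm\subset\mathcal X$, with uniform laws $P_\pm$, whose diameters are at most $G_0/4$. Here
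$$G(g)=(P_+g-P_-g)/2,\qquad G_0=|G(g_0)|>0.$$
Let $P_X=(P_++P_-)/2$, and let $\sigma(x)=\pm1$ on $Q_\pm$.

Take a smooth $v:[0,1]\to[-1,1]$ that is odd about $1/2$, vanishes on $[0.4,0.6]$, and has $v(1/4)=1$. With $a=\ell\delta_n$, set
$$\pi(t\mid x)\propto\exp\{-(B+a)\sigma(x)v(t)\}.$$
By oddness, the normalizing constant is the same on both cubes. So $(B+a)\sigma v$ is a true score, and it extends smoothly to $\mathcal X\times[0,1]$.

Restricting $\mathcal F_n$ to either cube and rescaling that cube to $\mathcal X$ preserves its type. Apply Lemma A.1 in each cube, with $J=2$ and $\lambda$ as in B.3. Let $S$ be the union of the two sets. Let $f_S\in\mathcal H^\alpha$ be a constant multiple of the sum of their bump functions, and define the outcomes as in B.3.

**The scores.** Let $\widetilde v$ interpolate $v$ linearly on $O(\delta_n^{-1/2})$ knots, including $0.4$ and $0.6$, with error $O(\delta_n)$. Let $b(t)$ be $(B+a)\widetilde v(t)$ clipped to $[-B,B]$. Let $\chi$ be the triangle on $[0.4,0.6]$ with $\chi(1/2)=1$. Define
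$$s_n'=\sigma(x)b(t),\qquad s_n=s_n'-(\log2)\chi(t)1_S(x).$$
Both are bounded by $B$, and property 2 holds.

For property 1, a clipped affine function equals $\sigma$ on the two cubes. There, $\sigma b=|b+B\sigma|-B$ and $\chi1_S=(\chi+1_S-1)_+$. Use Lemma A.1(4) as before and clip the output to $[-B,B]$. The resulting networks agree with these scores at all sampled covariates with probability tending to one.

At $t=1/2$, the calculation in (8) applies with $P_Xf_S$ in place of $\int f_S$. This gives the error bound.

**Global optimality.** Put $D(t)=\tanh\{(B+a)v(t)-b(t)\}$. The law $P_t^{s_n}$ gives $Q_\pm$ mass $\{1\mp D(t)\}/2+O(h^2)$. Its conditional laws on the cubes are within $O(\Delta)$ of $P_\pm$ in IPM. By (6), uniformly in $t$ and $g$,
$$\sum_iA_i^{s_n}(t)g(X_i)-P_ng=-D(t)G(g)+o_P(a).\tag{11}$$
We have $|D|\le a+O(\delta_n)$, $D(1/4)\ge\tanh a$ and $|G|\le1$. In particular, $\widehat R(s_n)\ge aG_0-o_P(a)$.

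Thus, with probability tending to one, every pair $(t,g)$ whose absolute imbalance is at least $0.9\widehat R(s_n)$ satisfies
$$|D(t)|\ge aG_0/2,\qquad|G(g)|\ge G_0/2,$$
and its imbalance has the sign of $-D(t)G(g)$.

Fix such a pair. By exchanging the cubes and changing the sign of $g$ if necessary, assume $D(t)>0$ and $G(g)>0$. Then $b(t)=B$, since otherwise $D(t)\le C\delta_n$. Hence $s_n(\cdot,t)=B\sigma$.

Let $m=\sum_iA_i^{s_n}(t)g(X_i)$. By (11), $m<P_ng$ and $m=P_Xg+o_P(1)$, uniformly over these pairs. The Lipschitz property and the choice of cubes give $g>m$ on $Q_+$ and $g<m$ on $Q_-$. For every score $s$ bounded by $B$, termwise comparison gives
$$\sum_iK_h(T_i-t)e^{s(X_i,t)}\{g(X_i)-m\}\le\sum_iK_h(T_i-t)e^{B\sigma(X_i)}\{g(X_i)-m\}=0.$$
So the weighted mean of $g$ under $s$ is at most $m$, and $\widehat R(s)\ge P_ng-m$. Taking the supremum over these pairs gives $\widehat R(s)\ge\widehat R(s_n)$. ∎

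### B.5 Proof of Corollary 4.4

For $\delta\ge n^{-2/5}$, $\Psi_k(\delta,M)=\Psi_k(\delta,\min\{M,n\})$. Also,
$$\max\{n^{-2/5},\Psi_k(n^{-2/5},n^\theta)\}=n^{-\kappa}.$$
The network classes contain $g_0(x)=x_1$. Part (a) now follows from Proposition 3.1 and Theorems 3.3 and 4.1.

For part (b), monotonicity gives $\max(\delta_n,\Psi_n)\ge n^{-\kappa-o(1)}$. The ratio $\Psi_n/\delta_n$ is a fixed power of $n$ up to a factor $n^{o(1)}$. If that power is positive, apply Theorem 4.2.

Otherwise, an error of order $\delta_n$ suffices. Take $X$ and $T$ independent and uniform, and $\mathcal S_n=\{0\}$.

If $\gamma\ge1/5$, let $Y$ be an independent random sign. Then $\mu=0$, and the central limit theorem gives $\widehat\mu^0(1/2)\ge N^{-1/2}$ with probability bounded away from zero.

If $\gamma<1/5$, let $Y^t=-(t-1/2)^2$. By (5), $\widehat\mu^0(t)-\mu(t)=-h^2\int y^2K(y)\,dy+o_P(h^2)$ uniformly in $t$.

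In both cases, $\mathcal E_{\max}(0)\ge c\delta_n$ with probability bounded away from zero. ∎
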